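\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\frenchspacing

\begin{frontmatter}

\title{A short proof and a correction of the representer theorem for
generalized linear point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hansen gave two main results on penalized likelihood estimation of a
linear filter in a Sobolev space: a finite dimensional representation
of the estimator when the intensity is affine in the filter, and
convergence of a descent algorithm for non-linear intensities. We
replace the seven auxiliary results on the filter by one convolution
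formula. The representation theorem is false as stated, as we show for
a linear Hawkes process with two events. Under its original hypotheses
we give a short proof of a corrected representation, which holds for
all minimizers and is the original one for interior minimizers. The
convergence theorem follows from the same formula, with one derivative
less required of the non-linearity.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the penalized maximum likelihood estimator
of a function $g$ that enters the intensity of a point process as
\[
\varphi\left(\int_0^{s-} g(s-u) \dd Z_u\right).
\]
Here $\varphi$ is a known function and $Z$ an observed c\`adl\`ag
process. Hawkes processes arise when $Z$ is the point process itself.
For $g$ in a Sobolev space, Hansen, \cite{Hansen:2010}, states two main
theorems. His Theorem 3.3 places the estimator in an explicit finite
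dimensional space when $\varphi$ is affine, and his Theorem 3.8 gives
convergence of a descent algorithm when $\varphi$ is smooth and
positive. Our aim is a simpler proof of the former. We also obtain one
of the latter.

Results of the first kind are known as representer theorems, see
\cite{Kimeldorf:1971}, \cite{Scholkopf:2001}, and they are proved by
orthogonal projection once the relevant functionals are known to be
continuous. If $Z$ is a counting process the filter is a finite sum of
evaluations of $g$, and continuity is immediate. This is the setting of
the later papers by Hansen, \cite{Hansen:2015}, on the gradient, by
Bonnet and Sangnier, \cite{Bonnet:2024}, on approximate likelihoods,
and by Kim and Iwata, \cite{Kim:2025}, on least squares. For a general
c\`adl\`ag integrator the only treatment we know is that of
\cite{Hansen:2010}. It factors the filter into an integral and a
reflection operator, and it takes seven auxiliary results, numbered
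6.1--6.7, to control the factors, their product and its time integral.
We instead write the filter as a superposition of step responses, which
is the classical formula of Duhamel. Time then occurs only in the
argument of a bounded function, and all that is needed can be read off.

The projection argument needs a repair. The intensity is constrained to
be non-negative, and the proof in \cite{Hansen:2010} compares a
minimizer with its projection without checking that the projection
obeys the constraint. We show that the conclusion can fail, so Theorem
3.3 cannot be proved in its literal form. That such constraints matter
is familiar from penalized density estimation,
\cite{deMontricher:1975}, and constraints contribute basis functions of
their own in \cite{Aubin:2020} and in Proposition 1 of
\cite{Bonnet:2024}. The same happens here. By taking only a short step
towards the projection we prove that a minimizer is represented by
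Hansen's functions together with functions attached to the times where
the fitted intensity nearly vanishes. For an interior minimizer there
are no such times.

\section{Setup} \label{sec:setup}

All arguments concern a single realization on an interval $[0,t]$,
$t>0$. The data are the jump times $\tau_1 < \ldots < \tau_{N_t}$ of a
counting process $N$ and a real c\`adl\`ag path $Z$, with the
convention $Z_{0-} = Z_0$.

For $m \geq 1$ let $W^{m,2}$ be the Sobolev space on $[0,t]$, equipped
with any inner product whose norm $\|\cdot\|$ is equivalent to the
usual one. Its elements are absolutely continuous, and there is a
constant $K$ with
\begin{equation} \label{eq:sobolev}
|g(0)| + \int_0^t |g'(v)| \dd v \leq K \|g\|,
\end{equation}
by $|g(0)| \leq t^{-1}\int_0^t |g| + \int_0^t |g'|$ and the
Cauchy-Schwarz inequality. Evaluations are therefore continuous, and
the reproducing kernel $R$ is defined by
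$g(r) = \langle g, R(r,\cdot) \rangle$. Given
$\gamma_1,\ldots,\gamma_l \in W^{m,2}$, we write $P$ for the orthogonal
projection with null space $\spn\{\gamma_1,\ldots,\gamma_l\}$ and put
$R^1(r,\cdot) = PR(r,\cdot)$. Both $R$ and
$R^1(r,v) = \langle PR(r,\cdot), R(v,\cdot)\rangle$ are symmetric.

As in \cite{Hansen:2010}, integrals with respect to $Z$ are defined by
integration by parts. For the filter this definition reads
\begin{equation} \label{eq:X}
\begin{split}
X_s g &= \int_0^{s-} g(s-u) \dd Z_u \\
&= g(0) Z_{s-} - g(s) Z_0 + \int_0^s Z_u\, g'(s-u) \dd u.
\end{split}
\end{equation}
For $D \subseteq \mathbb{R}$ and a continuous
$\varphi : D \to [0,\infty)$ the parameter set is
\[
\Theta(D) = \{ g \in W^{m,2} \mid X_s g \in D
\text{ for all } s \in [0,t] \}.
\]
With $\lambda > 0$ the objective function is
$\Lambda(g) = \ell_t(g) + \lambda \|Pg\|^2$, where
\[
\ell_t(g) = \int_0^t \varphi(X_s g) \dd s
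- \sum_{i=1}^{N_t} \log \varphi(X_{\tau_i} g).
\]
A \emph{minimizer} is a point of $\Theta(D)$ at which $\Lambda$ is
finite and minimal.

\section{Results}

We begin with the one fact about the filter that we use. The lemma and
the two theorems below are proved in Section \ref{sec:proofs}.

\begin{lem} \label{lem:conv}
Put $z(s) = Z_{s-} - Z_0$ for $0 < s \leq t$ and $z(s) = 0$ for
$s \leq 0$. For $g \in W^{m,2}$ and $s \in [0,t]$,
\begin{equation} \label{eq:conv}
X_s g = z(s) g(0) + \int_0^t z(s-v) g'(v) \dd v.
\end{equation}
Consequently $s \mapsto X_s g$ is left continuous with right limits,
and $\|X_s\| \leq C$ for all $s$, where $C = K \sup |z| < \infty$.
\end{lem}

\subsection{Representation of the estimator}

Define
\[
k_s(r) = \int_0^{s-} R^1(s-u,r) \dd Z_u, \qquad
h_i = k_{\tau_i}, \qquad
f(r) = \int_0^t k_s(r) \dd s.
\]
The space in Theorem 3.3 of \cite{Hansen:2010} is
\[
H = \spn\{\gamma_1,\ldots,\gamma_l,h_1,\ldots,h_{N_t},f\}.
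\]

\begin{thm} \label{thm:rep}
Let $\varphi(x) = x + d$ on $D = [-d,\infty)$ and let $\hat{g}$ be a
minimizer. For every $\varepsilon > 0$, $\hat{g}$ lies in the closed
subspace $H_{\varepsilon}$ of $W^{m,2}$ generated by $H$ and the
functions $k_s$ with $s$ in
\[
A_{\varepsilon} = \{ s \in [0,t] \mid
d + X_s \hat{g} < \varepsilon \|X_s\| \}.
\]
If $\hat{g}$ is an interior point of $\Theta(D)$, in particular if
$\inf_s (d + X_s \hat{g}) > 0$, then $\hat{g} \in H$.
\end{thm}

Hansen asserts that $\hat{g} \in H$ for every minimizer. He also
observes, after his Proposition 3.6, that the interior case follows
from his formula for the gradient. That derivation is unaffected by the
constraint, but rests on the same seven auxiliary results. On the
boundary the additional functions cannot be omitted.

\begin{prop} \label{prop:counter}
There is a linear Hawkes model ($Z = N$, $\varphi(x) = x+d$, $d > 0$)
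in which, with positive probability, the minimizer exists, is unique
and does not belong to $H$.
\end{prop}

The model and its minimizer are given explicitly in Section
\ref{sec:example}.

\begin{rem} \label{rem:relaxed}
The proof of Theorem \ref{thm:rep}, with $A_{\varepsilon}$ replaced by
the empty set and with step length $q=1$, gives two further statements.
First, a minimizer lies in $H$ if and only if its orthogonal projection
on $H$ lies in $\Theta(D)$, the ``only if'' being trivial. Second, if
$X_s g \geq -d$ is required only at the jump times, and the affine
formula for $\ell_t$ is retained, then the projection always obeys the
constraints and every minimizer lies in $H$. For counting process
integrators, compare Proposition 2 in \cite{Bonnet:2024}.
\end{rem}

\subsection{Convergence of the descent algorithm}

Now let $D = \mathbb{R}$ and let $\varphi$ be strictly positive and
$C^1$. With
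\[
\eta_i(r) = X_{\tau_i} R(r,\cdot), \qquad
f_g(r) = \int_0^t \varphi'(X_s g)\, X_s R(r,\cdot) \dd s,
\]
Hansen's formula for the gradient, which we rederive below, is
\begin{equation} \label{eq:grad}
\nabla \Lambda(g) = f_g - \sum_{i=1}^{N_t}
\frac{\varphi'}{\varphi}(X_{\tau_i} g)\, \eta_i + 2 \lambda P g.
\end{equation}
Fix $0 < c_1 < c_2 < 1$ and $0 < \delta < 1$. The set $W(g)$ of
admissible successors of $g$ consists of the points $g + p$ with
$p \neq 0$ and
\begin{align}
\Lambda(g+p) - \Lambda(g)
  &\leq c_1 \langle \nabla \Lambda(g), p \rangle, \label{eq:w1} \\
\langle \nabla \Lambda(g+p), p \rangle
  &\geq c_2 \langle \nabla \Lambda(g), p \rangle, \label{eq:w2} \\
- \langle \nabla \Lambda(g), p \rangle
  &\geq \delta \|\nabla \Lambda(g)\| \, \|p\|. \label{eq:w3}
\end{align}

\begin{thm} \label{thm:conv}
Let $\varphi : \mathbb{R} \to (0,\infty)$ be $C^1$, and let
$\hat{g}_0 \in W^{m,2}$ be such that
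$\mathcal{S} = \{ g \mid \Lambda(g) \leq \Lambda(\hat{g}_0) \}$ is
bounded.
\begin{enumerate}
\item[(i)] If $\hat{g}_{h+1} \in W(\hat{g}_h)$ for all $h \geq 0$, then
$\|\nabla \Lambda(\hat{g}_h)\| \to 0$.
\item[(ii)] If $\nabla \Lambda(g) \neq 0$, then
$g - \alpha \nabla \Lambda(g) \in W(g)$ for some $\alpha > 0$.
\end{enumerate}
\end{thm}

Algorithm 3.7 in \cite{Hansen:2010} picks $\hat{g}_{h+1}$ in the
intersection of $W(\hat{g}_h)$ with a finite dimensional space. Part
(i) thus contains the convergence statement of Hansen's Theorem 3.8,
where $\varphi$ is assumed to be $C^2$.

\begin{rem} \label{rem:spaces}
By (ii), (\ref{eq:grad}) and induction, one can choose $\hat{g}_{h+1}$
in
\[
W(\hat{g}_h) \cap \spn\{\hat{g}_0, \gamma_1,\ldots,\gamma_l,
\eta_1,\ldots,\eta_{N_t}, f_{\hat{g}_0},\ldots,f_{\hat{g}_h}\}
\]
for as long as $\nabla \Lambda(\hat{g}_h) \neq 0$. The spaces in
\cite{Hansen:2010} leave out $\gamma_1,\ldots,\gamma_l$ and use
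$r \mapsto \int_0^t X_s R(r,\cdot) \dd s$ in place of $f_{\hat{g}_0}$.
They need not contain an admissible successor, see the end of Section
\ref{sec:example}, and should be enlarged by these $l+1$ functions.
\end{rem}

\section{Example} \label{sec:example}

This section proves Proposition \ref{prop:counter}. We use $m = l = 1$,
$\gamma_1 = 1$ and $\|g\|^2 = g(0)^2 + \int_0^t (g')^2$, which is the
case $m=1$ of the example in \cite{Hansen:2010}. Then
$\|Pg\|^2 = \int_0^t (g')^2$, $R(v,r) = 1 + v \wedge r$ and
$R^1(v,r) = v \wedge r$.

Let $Z = N$, $t = 3$ and $d = \lambda = 1/4$. Suppose that there are
exactly two events and that
\[
a := \tau_2 - \tau_1 \geq 2, \qquad b := t - \tau_2 \leq 1/2.
\]
This has positive probability for every homogeneous Poisson process,
and in particular under the model with $g = 0$. Since
$X_s g = \sum_{\tau_i < s} g(s-\tau_i)$, we have, up to an additive
constant,
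\[
\Lambda(g) = \int_0^{a+b} g + \int_0^b g - \log(d + g(a))
+ \frac{1}{4} \int_0^t (g')^2.
\]
Let $c$ be the positive root of $c^2(c+b) = 1$. Then $3/4 < c \leq 1$,
so $a - c > b$ and $c^2 - b^2 > d$. We claim that the unique minimizer
is given by
\[
d + \hat{g}(r) =
\begin{cases}
0 & 0 \leq r \leq a-c, \\
(r-a+c)^2 & a-c \leq r \leq a, \\
c^2 - b^2 + (a+b-r)_+^2 & a \leq r \leq t.
\end{cases}
\]

The intensity $d + X_s \hat{g}$ equals $d$ on $[0,\tau_1]$ and
$d + \hat{g}(s-\tau_1) \geq 0$ on $(\tau_1,\tau_2]$. On $(\tau_2,t]$ we
have $\hat{g}(s-\tau_2) = -d$, so the intensity is
$\hat{g}(s-\tau_1) \geq c^2 - b^2 - d > 0$. Hence
$\hat{g} \in \Theta(D)$.

Let $\hat{g} + \rho$ be any point of $\Theta(D)$. The constraints for
$\tau_1 < s \leq \tau_1 + a - c$ say that $\rho \geq 0$ on $(0,a-c]$.
Integration by parts gives
\[
\frac{1}{2} \int_0^t \hat{g}' \rho'
= (c+b) \rho(a) - \int_{a-c}^{a+b} \rho,
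\]
and concavity of the logarithm gives
\[
\log(c^2 + \rho(a)) - \log c^2 \leq \rho(a)/c^2 = (c+b)\rho(a).
\]
The terms in $\rho(a)$ cancel, and we are left with
\[
\Lambda(\hat{g} + \rho) - \Lambda(\hat{g}) \geq
\int_0^{a-c} \rho + \int_0^b \rho + \frac{1}{4} \int_0^t (\rho')^2.
\]
The three terms are non-negative, and they all vanish only for
$\rho = 0$. This proves the claim.

On $[b,a]$ the generators of $H$ are
\[
\gamma_1 = 1, \quad h_1 = 0, \quad h_2(r) = r, \quad
f(r) = (a+b) r - r^2/2 + b^2/2,
\]
so every element of $H$ is a polynomial there. But $\hat{g}$ is
constant on $[b,a-c]$ and not on $[b,a]$. Thus $\hat{g} \notin H$, and
Proposition \ref{prop:counter} is proved. The estimator has acquired a
knot at $a-c$, the lag at which the intensity leaves zero.

We finally justify the last assertion of Remark \ref{rem:spaces}. Keep
the inner product, but let $P$ be the identity, $\varphi = \exp$ and
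$N_t = 0$, and let $Z$ be a counting path with a single jump at $t-1$.
Then $\Lambda(g) \geq \lambda\|g\|^2$, so sublevel sets are bounded.
Moreover, $f_g(r) = \int_0^1 e^{g(v)} (1 + v \wedge r) \dd v$, so
$f_g'' = -e^g$ on $(0,1)$. Hansen's algorithm takes both $\hat{g}_0$
and $\hat{g}_1$ on the line spanned by $f_0$. Let
$\hat{g}_0 = \alpha f_0$ minimize $\Lambda$ on this line. Then
$\nabla \Lambda(\hat{g}_0)$ is orthogonal to the line. It is non-zero,
because its second derivative $-e^{\alpha f_0} - 2\lambda\alpha$ on
$(0,1)$ is $-1$ if $\alpha = 0$ and non-constant otherwise. Hence no
non-zero step along the line satisfies (\ref{eq:w3}).

\section{Discussion}

The simplification comes from the choice of integration variable.
Formula (\ref{eq:X}), which also occurs in the proof of Lemma 6.8 in
\cite{Hansen:2010}, shifts $g'$ as time varies. As $g'$ is only square
integrable, the analysis there passes through operator norm estimates
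and strong continuity of translations in $L_2$. Formula (\ref{eq:conv})
shifts the observed path, which is bounded and has one-sided limits.
Dominated convergence and the Riesz representation and projection
theorems are then the only tools needed for Theorem \ref{thm:rep}. Its
proof uses neither derivatives of the likelihood nor Lagrange
multipliers.

The optimization arguments for Theorem \ref{thm:conv} are classical,
and we include them to keep the paper self-contained. The argument for
(i) goes back to Wolfe, \cite{Wolfe:1969}; see Lemma 4.8 in
\cite{Mannel:2024} for a Hilbert space version with a uniformly
continuous gradient. The auxiliary function for (ii) is that of Mor\'e
and Sorensen, \cite{More:1984}.

In practice one can minimize over $H$ with constraints only at the jump
times. By the projection argument of Remark \ref{rem:relaxed}, a
solution is the constrained estimator if its intensity turns out to be
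non-negative on all of $[0,t]$. Otherwise the example shows that a
search within $H$ may miss the estimator.

\section{Proofs} \label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
In (\ref{eq:X}) insert $g(s) = g(0) + \int_0^s g'(v) \dd v$ and
substitute $v = s-u$ to get
\[
X_s g = (Z_{s-} - Z_0) g(0) + \int_0^s (Z_{s-v} - Z_0) g'(v) \dd v.
\]
This is (\ref{eq:conv}), since $Z$ has at most countably many jumps.
The function $z$ is bounded and left continuous with right limits.
Hence (\ref{eq:sobolev}) gives the bound on $\|X_s\|$, and dominated
convergence gives the left continuity and the right limits.
\end{proof}

We shall use that the Riesz representer $w$ of a bounded linear
functional $L$ is given by
\begin{equation} \label{eq:riesz}
w(r) = \langle w, R(r,\cdot) \rangle = L R(r,\cdot).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
By Lemma \ref{lem:conv} the functionals $g \mapsto X_s P g$ and
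$g \mapsto \int_0^t X_s P g \dd s$ are well defined and bounded. By
(\ref{eq:riesz}) their representers are $k_s$ and $f$, which therefore
belong to $W^{m,2}$.

Let $\rho$ be the component of $\hat{g}$ orthogonal to
$H_{\varepsilon}$. Orthogonality to $\gamma_1,\ldots,\gamma_l$ gives
$P\rho = \rho$, and orthogonality to the other generators then gives
\begin{equation} \label{eq:orth}
\int_0^t X_s \rho \dd s = 0, \qquad X_s \rho = 0 \quad
\text{for } s \in A_{\varepsilon} \cup \{\tau_1,\ldots,\tau_{N_t}\}.
\end{equation}
Choose $q \in (0,1]$ with $q\|\rho\| \leq \varepsilon$, and replace
$\hat{g}$ by $\hat{g} - q\rho$. On $A_{\varepsilon}$ the intensity does
not change. At any other time $s$ it was at least $\varepsilon\|X_s\|$,
and it changes by at most that amount. So
$\hat{g} - q\rho \in \Theta(D)$. Since $\varphi$ is affine,
(\ref{eq:orth}) shows that $\ell_t$ does not change, and since
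$\langle P\hat{g}, \rho \rangle = \langle \hat{g}, \rho \rangle =
\|\rho\|^2$,
\[
0 \leq \Lambda(\hat{g} - q\rho) - \Lambda(\hat{g})
= -\lambda q (2-q) \|\rho\|^2.
\]
Thus $\rho = 0$, that is, $\hat{g} \in H_{\varepsilon}$.

If $\Theta(D)$ contains the closed ball of radius $\varepsilon$ about
$\hat{g}$, then the infimum of $d + X_s g$ over this ball, which is
$d + X_s \hat{g} - \varepsilon\|X_s\|$, is non-negative for all $s$.
Hence $A_{\varepsilon} = \emptyset$ and $H_{\varepsilon} = H$. This
applies in particular if $C\varepsilon \leq \inf_s (d + X_s \hat{g})$.
\end{proof}

\begin{proof}[Proof of (\ref{eq:grad}) and Theorem \ref{thm:conv}]
If $\|g\| \leq M$, Lemma \ref{lem:conv} puts all the values $X_s g$ in
$[-CM,CM]$, where $\varphi$, $\log\varphi$ and their derivatives are
bounded and uniformly continuous. So $\Lambda$ is bounded on bounded
sets. Being bounded on $\mathcal{S}$ and larger than
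$\Lambda(\hat{g}_0)$ elsewhere, it is bounded below. We may also
differentiate under the integral sign, and the derivative of $\Lambda$
at $g$ in the direction $\rho$ is
\[
\int_0^t \varphi'(X_s g) X_s \rho \dd s
- \sum_{i=1}^{N_t} \frac{\varphi'}{\varphi}(X_{\tau_i} g) X_{\tau_i} \rho
+ 2\lambda \langle Pg, \rho \rangle.
\]
This is a bounded linear functional of $\rho$, and (\ref{eq:riesz})
yields (\ref{eq:grad}). If $\omega$ is a common modulus of continuity
for $\varphi'$ and $\varphi'/\varphi$ on $[-CM,CM]$, then for
$\|g\|, \|\tilde{g}\| \leq M$,
\[
\|\nabla \Lambda(g) - \nabla \Lambda(\tilde{g})\| \leq
(t + N_t)\, C\, \omega(C\|g - \tilde{g}\|) + 2\lambda \|g - \tilde{g}\|.
\]
In particular $\nabla \Lambda$ is uniformly continuous on $\mathcal{S}$.

(i) Write $G_h = \nabla \Lambda(\hat{g}_h)$ and
$p_h = \hat{g}_{h+1} - \hat{g}_h \neq 0$. Combining (\ref{eq:w3}) with
(\ref{eq:w1}) and with (\ref{eq:w2}), respectively, gives
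\begin{align*}
c_1 \delta \|G_h\| \, \|p_h\|
  &\leq \Lambda(\hat{g}_h) - \Lambda(\hat{g}_{h+1}), \\
(1-c_2) \delta \|G_h\|
  &\leq \langle G_{h+1} - G_h, p_h \rangle / \|p_h\|
  \leq \|G_{h+1} - G_h\|.
\end{align*}
By the first inequality the iterates stay in $\mathcal{S}$, and
$\|G_h\| \, \|p_h\| \to 0$ because $\Lambda$ is bounded below. If
$\|G_h\|$ were bounded away from zero along a subsequence, then along
it $p_h \to 0$, and so $G_{h+1} - G_h \to 0$ by uniform continuity.
This contradicts the second inequality.

(ii) Put $G = \nabla \Lambda(g)$ and
$\psi(\alpha) = \Lambda(g - \alpha G) + c_1 \alpha \|G\|^2$. The
function $\psi$ is differentiable, $\psi'(0) = (c_1-1)\|G\|^2 < 0$, and
$\psi(\alpha) \to \infty$ as $\alpha \to \infty$. Its minimum on
$[0,\infty)$ is therefore attained at some $\alpha > 0$. Let
$p = -\alpha G$. Then $\psi(\alpha) \leq \psi(0)$ is (\ref{eq:w1}), and
$\psi'(\alpha) = 0$ gives
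\[
\langle \nabla \Lambda(g+p), p \rangle = -c_1 \alpha \|G\|^2
\geq -c_2 \alpha \|G\|^2,
\]
which is (\ref{eq:w2}). Condition (\ref{eq:w3}) holds since
$\delta < 1$.
\end{proof}

\end{document}
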